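\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amssymb,amsthm,natbib}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}
\newtheorem{condition}{Condition}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\norm}[1]{\|#1\|}
\newcommand{\rank}{\operatorname{rank}}
\newcommand{\avg}{\operatorname{avg}}
\newcommand{\bdelta}{\boldsymbol{\delta}}
\newcommand{\bDelta}{\boldsymbol{\Delta}}
\newcommand{\step}[1]{\medskip\noindent\textbf{\underline{#1}.}}
\def\trans{^{\rm T}}
\def\strans{^{*\rm T}}
\def\M{\mathbb{M}}\def\R{\mathbb{R}}\def\EE{\mathbb{E}}
\def\A{\mathbf{A}}\def\C{\mathbf{C}}\def\D{\mathbf{D}}\def\E{\mathbf{E}}
\def\G{\mathbf{G}}\def\bH{\mathbf{H}}\def\I{\mathbf{I}}\def\bR{\mathbf{R}}
\def\bS{\mathbf{S}}\def\V{\mathbf{V}}\def\W{\mathbf{W}}\def\X{\mathbf{X}}
\def\Y{\mathbf{Y}}\def\Z{\mathbf{Z}}
\def\bu{\mathbf{u}}\def\bv{\mathbf{v}}\def\w{\mathbf{w}}\def\z{\mathbf{z}}
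\def\Xb{\bar{\mathbf{X}}}\def\Yt{\widetilde{\mathbf{Y}}}

\begin{document}

\title{An elementary proof of the oracle inequalities for parallel
integrative learning with incomplete outcomes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Regression problems with many responses often have missing outcomes. The PEER
procedure of Dong, Li and Zheng handles them by fitting a low-rank matrix to
the observed responses and then running one Lasso regression per latent factor.
Their main theorem gives six estimation and prediction bounds, and its proof
relies on empirical process theory and matrix concentration. We give a short,
self-contained proof that needs neither. Its probabilistic part consists of one
scalar exponential moment, one use of Markov's inequality and one use of
Jensen's inequality. All six bounds are obtained at the original rates and
confidence level. The assumptions on the row and column sampling probabilities
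and on the minimum number of observed entries turn out to be unnecessary.
\end{abstract}

\section{Introduction}

In genomics, finance and recommender systems, one often regresses many
responses on a common set of predictors. Sparse reduced-rank models make this
feasible in high dimensions by letting the responses depend on a few latent
factors, each built from a few predictors. For the case where some responses
are missing, \citet{dong2021} introduced a two-step procedure called PEER.
Their main result, Theorem 3.1, bounds its estimation and prediction errors
layer by layer.

The difficulty of that theorem lies in the first step, a rank-constrained least
squares fit. \citet{dong2021} analyze it through three lemmas of
\citet{klopp2014}. One is a restricted strong convexity bound, proved by
peeling, Massart's concentration inequality, symmetrization and contraction.
The other two bound norms of random matrices through a noncommutative Bernstein
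inequality. We know of no other proof of the theorem, although related
estimators have been analyzed in several ways. \citet{liu2024} sharpen Klopp's
approach with stronger matrix concentration inequalities. \citet{klopp2017}
treat least squares under uniform Bernoulli sampling by covering numbers.
\citet{mai2015,mai2022} study quasi-posterior means by the PAC-Bayesian method,
which they base on Bernstein's inequality and the Donsker--Varadhan formula.

In this paper, we treat the noise and the sampling together, through one
quadratic function $F$ of the candidate matrix with $\EE e^{F}\le1$. By
Markov's inequality, the integral of $e^F$ over pairs of low-rank factors is
unlikely to be large. Since $F$ is quadratic and the matrix is bilinear in its
factors, the value of $F$ at the estimator nearly equals its average over a
small cube of factors. Jensen's inequality bounds this average by the logarithm
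of a ratio of volumes, and that logarithm gives the rate.

The averaging idea comes from the PAC-Bayesian literature. Smoothing a
quadratic process to obtain a uniform bound appears in \citet{audibert2011} and
\citet{oliveira2016}. The closest work is \citet{mai2015}, who use uniform
distributions on small cubes around two matrix factors, and the vanishing of
the resulting cross terms. We center the cube at the least squares estimator
itself, so that a one-sided moment bound suffices and no posterior is needed.

The proof is simpler than the original in three respects. First, it uses no
restricted strong convexity, random matrix bound, net or union bound. Second,
one eigenvector calculation controls the left and right singular vectors
together, with a common sign. Third, one two-term identity yields both bounds
on the unit rank layers, in place of two seven-term expansions. The only
results that we quote are the inequalities of Markov, Jensen, Cauchy--Schwarz
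and Weyl.

Section \ref{sec:model} recalls the model and the estimator. Section
\ref{sec:theory} states the conditions and results, and Section \ref{sec:disc}
comments on their scope. The theorem is proved in Appendix \ref{app:main} and
the lemmas in Appendix \ref{app:lemmas}.

\section{Model and Methodology}\label{sec:model}

\subsection{Model setting}

Let $\Y=\X\C^*+\E\in\R^{n\times q}$, where the design $\X\in\R^{n\times p}$ is
fixed and its columns have $\ell_2$-norm $\sqrt n$. Put $\Xb=n^{-1/2}\X$,
$\A^*=\X\C^*$ and $N=n+q$. The coefficient matrix is a sum of unit rank layers,
\[
\C^*=\sum_{k=1}^{r^*}\C_k^*,\qquad \C_k^*=d_k^*\bu_k^*\bv_k\strans,\qquad
d_1^*\ge\dots\ge d_{r^*}^*>0,
\]
where the vectors $\z_k^*=\Xb\bu_k^*$ are orthonormal, as are the vectors
$\bv_k^*$. Hence $\A^*=\sum_k\sqrt n\,d_k^*\z_k^*\bv_k\strans$ is a singular
value decomposition. Let $s_k$ be the number of nonzero entries of $\bu_k^*$.
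Only the responses $y_{ij}$ with $(i,j)$ in a random set $\M$ are observed.

We write $\norm{\cdot}_F$, $\norm{\cdot}_{op}$ and $\norm{\cdot}_{\max}$ for
the Frobenius, operator and entrywise maximum norms, and $\bdelta_J$ for the
restriction of a vector $\bdelta$ to an index set $J$. The symbols $\vee$ and
$\wedge$ denote maximum and minimum.

\subsection{The PEER estimator}

Fix $r$ with $r^*\le r\le n\wedge q$, and let
$\ell(\A)=\sum_{(i,j)\in\M}(y_{ij}-a_{ij})^2$. In the form analyzed by
\citet{dong2021}, the first step takes a minimizer $\Yt$ of $\ell$ over the
matrices of rank $r$ with $\norm{\A}_{\max}\le L$, where
$L\ge\norm{\A^*}_{\max}$. We shall use only that
\begin{equation}\label{eq:fit}
\rank(\Yt)\le r,\qquad \norm{\Yt}_{\max}\le L,\qquad \ell(\Yt)\le\ell(\A^*).
\end{equation}
The last inequality holds also when $r>r^*$. Indeed, $\A^*$ is a limit of
feasible matrices, obtained by shrinking it slightly and adding small singular
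values.

Take a singular value decomposition
$\Yt=\widetilde\Z\widetilde\D\widetilde\V\trans
=\sum_{k=1}^r\widetilde d_k\widetilde\z_k\widetilde\bv_k\trans$ with
$\widetilde d_1\ge\dots\ge\widetilde d_r$. The second step sets
$\widehat d_k=n^{-1/2}\widetilde d_k$, $\widehat\bv_k=\widetilde\bv_k$,
\begin{equation}\label{eq:lasso}
\widehat\bu_k\in\underset{\bu\in\R^p}{\arg\min}\
\norm{\widetilde\z_k-\Xb\bu}_2^2+\lambda_k\norm{\bu}_1,
\end{equation}
and $\widehat\C_k=\widehat d_k\widehat\bu_k\widehat\bv_k\trans$. The pair
$(\widetilde\z_k,\widetilde\bv_k)$ is defined only up to a common sign, which
does not affect $\widehat\C_k$. When comparing vectors with their targets, we
fix this sign so that
\begin{equation}\label{eq:sign}
\widetilde\z_k\trans\z_k^*+\widetilde\bv_k\trans\bv_k^*\ge0 .
\end{equation}

\section{Theoretical properties}\label{sec:theory}

\subsection{Technical conditions}

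The conditions are numbered as in \citet{dong2021}.

\begin{condition}\label{c:noise}
The errors $e_{ij}$ are independent, centered and sub-Gaussian with variance
$\sigma^2$: for a constant $K\ge1$ and all real $t$,
$\EE\exp(te_{ij})\le\exp(K^2\sigma^2t^2/2)$.
\end{condition}

\begin{condition}\label{c:gap}
For a constant $\gamma_d>0$, we have $d_k^*-d_{k+1}^*\ge\gamma_d\sqrt q$ for
$1\le k\le r^*$, where $d_{r^*+1}^*=0$.
\end{condition}

\begin{condition}\label{c:re}
There are an integer $s$ and a constant $\rho_l>0$ such that
\[
\norm{\Xb\bdelta}_2^2\ge
\rho_l\big(\norm{\bdelta_J}_2^2\vee\norm{\bdelta^{(1)}_{J^c}}_2^2\big)
\quad\text{whenever } |J|\le s \text{ and }
\norm{\bdelta_{J^c}}_1\le3\norm{\bdelta_J}_1 .
\]
Here $\bdelta^{(1)}_{J^c}$ keeps the $s$ entries of $\bdelta_{J^c}$ that are
largest in absolute value.
\end{condition}

\begin{condition}\label{c:sample}
The set $\M$ is independent of $\E$ and contains positions
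$\omega_1,\dots,\omega_m$, where $m\le nq$, drawn independently from a
distribution $(\pi_{ij})$ with $\min_{i,j}\pi_{ij}\ge1/(\mu nq)$ for some
$\mu\ge1$.
\end{condition}

\begin{condition}\label{c:bound}
The signal satisfies $\norm{\X\C^*}_{\max}\le L$.
\end{condition}

In Condition \ref{c:gap}, \citet{dong2021} list the gaps for $k<r^*$ and add
the spiked structure $d_k^*=O(\sqrt q)$. Their proofs use the latter as an
exact order, so that $d_{r^*}^*\ge c_0\sqrt q$ for a constant $c_0>0$. Our form
then follows on replacing $\gamma_d$ by $\gamma_d\wedge c_0$, which changes
only constants. Some lower bound of this kind is unavoidable. With $r^*=1$ and
Gaussian errors, the laws of the data under two orthogonal choices of $\bv_1^*$
merge in total variation as $d_1^*\to0$, so $\bv_1^*$ cannot be estimated. We
use the last gap only for the last layer.

Condition \ref{c:sample} spells out the independent sampling that underlies the
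original appeal to \citet{klopp2014}. It allows repeated positions to be
discarded, and it allows drawing to continue until $|\M|=m$. Klopp's own
convention, in which each repetition is a new observation, is covered by Remark
\ref{rem:repeat}.

\citet{dong2021} further assume that the row and column sums of $(\pi_{ij})$
are at most $\nu/(n\wedge q)$ for some $\nu\ge1$, and that
$m\ge\max\{\nu^{-1}(n\wedge q)\log^3N,\ r(n\vee q)\log N\}$. We need neither
assumption.

\subsection{Main results}

Define
\[
\beta_n=(\sigma\vee L)\sqrt{\frac{\mu r(n\vee q)\log N}{m}},\qquad
B_n=\max\Big\{L\mu^{1/2}\Big(\frac{\log N}{m}\Big)^{1/4},\
\sqrt{\mu\nu}\,\beta_n\Big\}.
\]
The quantity $B_n$ is the rate of \citet{dong2021}, and $B_n\ge\beta_n$. Our
first lemma is the only place where probability enters.

\begin{lemma}\label{lem:fit}
Under Conditions \ref{c:noise}, \ref{c:sample} and \ref{c:bound}, with
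probability at least $1-(n+q)^{-1}$, every matrix $\Yt$ satisfying
\eqref{eq:fit} obeys
\[
(nq)^{-1/2}\norm{\Yt-\X\C^*}_F\le26K\beta_n .
\]
\end{lemma}

\begin{theorem}[Estimation and prediction bounds]\label{th:main}
Assume Conditions \ref{c:noise}--\ref{c:bound} with $s\ge\max_ks_k$. Fix any
$B\ge\beta_n$ and any constant $c>0$, and take $\lambda_k=4c\gamma_d^{-1}B$.
With probability at least $1-(n+q)^{-1}$, simultaneously for
$k=1,\dots,r^*$,
\begin{align}
\frac{|\widehat d_k-d_k^*|}{\sqrt q}&\lesssim B, &
\norm{\widehat\bv_k-\bv_k^*}_2&\lesssim\frac{B}{\gamma_d},\label{eq:dv}\\
\norm{\widehat\bu_k-\bu_k^*}_2&\lesssim\frac{\sqrt{s_k}B}{\gamma_d\rho_l}, &
\frac{\norm{\X(\widehat\bu_k-\bu_k^*)}_2}{\sqrt n}
&\lesssim\frac{\sqrt{s_k}B}{\gamma_d\sqrt{\rho_l}},\label{eq:u}\\
\frac{\norm{\widehat\C_k-\C_k^*}_F}{\sqrt q}
&\lesssim\frac{\sqrt{s_k}B}{\gamma_d\rho_l}, &
\frac{\norm{\X(\widehat\C_k-\C_k^*)}_F}{\sqrt{nq}}
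&\lesssim\frac{\sqrt{s_k}B}{\gamma_d\sqrt{\rho_l}}.\label{eq:C}
\end{align}
The constants implied by $\lesssim$ depend only on $K$ and $c$, and in
\eqref{eq:C} also on $L$.
\end{theorem}

The choice $B=B_n$ gives Theorem 3.1 of \citet{dong2021}. The choice
$B=\beta_n$ improves its rates by a factor of at least $\sqrt{\mu\nu}$.
Moreover, the tuning constant $c$ need not be large.

\section{Discussion}\label{sec:disc}

We have derived the oracle inequalities for PEER from one moment bound and a
comparison of two volumes. The law of $\M$ enters only through inequality
\eqref{eq:miss} below, which says that $\M$ is unlikely to miss a large fixed
set. The theorem therefore also holds when the entries are revealed
independently, each with probability at least $m/(\mu nq)$.

Like the original result, Theorem \ref{th:main} does not address the
convergence of the iterative algorithm used in practice for the first step. It
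applies to the output of any algorithm whenever that output satisfies
\eqref{eq:fit}.

\appendix
\section{Proofs of main results}\label{app:main}

We need two deterministic lemmas, both of a standard type. The first is a
perturbation bound in the manner of \citet{davis1970} and \citet{wedin1972}.
The second adapts the restricted eigenvalue argument of \citet{bickel2009} to
an error of small $\ell_2$-norm. Both are proved in Appendix \ref{app:lemmas}.
In these lemmas and in the proof of the theorem, $k\le r^*$ is fixed and
$\bdelta=\widehat\bu_k-\bu_k^*$.

\begin{lemma}\label{lem:svd}
If Condition \ref{c:gap} holds and $\norm{\Yt-\A^*}_{op}\le\eta\sqrt{nq}$, then
\[
q^{-1/2}|\widehat d_k-d_k^*|\le\eta,\qquad
\norm{\widetilde\z_k-\z_k^*}_2^2+\norm{\widetilde\bv_k-\bv_k^*}_2^2
\le(4\eta/\gamma_d)^2 .
\]
\end{lemma}

\begin{lemma}\label{lem:lasso}
If Condition \ref{c:re} holds with $s\ge s_k$ and
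$\norm{\widetilde\z_k-\z_k^*}_2\le\varepsilon$, then for every $\lambda_k>0$,
\[
\norm{\Xb\bdelta}_2\le2\varepsilon+\lambda_k\sqrt{s_k/\rho_l},\qquad
\norm{\bdelta}_2\le
\max\big\{4\rho_l^{-1/2}\norm{\Xb\bdelta}_2,\ 2\varepsilon^2/\lambda_k\big\}.
\]
\end{lemma}

\subsection{Proof of Theorem \ref{th:main}}

Work on the event of Lemma \ref{lem:fit}, which does not depend on $k$. Put
$\eta=26KB$ and $\varepsilon=4\eta/\gamma_d$, so that
$\lambda_k=c\varepsilon/(26K)$. Note that $s_k\ge1$. Condition \ref{c:re}
applied to a coordinate vector gives $\rho_l\le1$, and applied to $\bu_k^*$ it
gives $\norm{\bu_k^*}_2\le\rho_l^{-1/2}$.

\step{Bounds for the singular values and vectors}
The operator norm is at most the Frobenius norm, so Lemma \ref{lem:svd}
applies. It yields \eqref{eq:dv} and
$\norm{\widetilde\z_k-\z_k^*}_2\le\varepsilon$. Lemma \ref{lem:lasso} then
gives $\norm{\Xb\bdelta}_2\lesssim\varepsilon\sqrt{s_k/\rho_l}$ and
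$\norm{\bdelta}_2\lesssim\varepsilon\sqrt{s_k}/\rho_l$, which is \eqref{eq:u}.

\step{Bounds for the layers}
Let $\kappa=q^{-1/2}(d_1^*\vee\widehat d_1)$. Both $\A^*$ and $\Yt$ have
Frobenius norm at most $L\sqrt{nq}$, so $\gamma_d\le\kappa\le L$. By Lemma
\ref{lem:svd},
$q^{-1/2}\norm{\widehat d_k\widehat\bv_k-d_k^*\bv_k^*}_2
\le\eta+\kappa\varepsilon\le2\kappa\varepsilon$. The identity
\[
\widehat\C_k-\C_k^*=\widehat d_k\,\bdelta\,\widehat\bv_k\trans
+\bu_k^*(\widehat d_k\widehat\bv_k-d_k^*\bv_k^*)\trans
\]
now shows that, for any matrix $\W$ with $p$ columns,
\[
q^{-1/2}\norm{\W(\widehat\C_k-\C_k^*)}_F
\le\kappa\big(\norm{\W\bdelta}_2+2\varepsilon\norm{\W\bu_k^*}_2\big).
\]
Taking $\W=\I_p$ and $\W=\Xb$, and recalling that $\norm{\Xb\bu_k^*}_2=1$, we
obtain \eqref{eq:C} from \eqref{eq:u}. \qed

\section{Proofs of Lemmas}\label{app:lemmas}

\subsection{Proof of Lemma \ref{lem:fit}}

The claim is unchanged if $\Y$, $\A^*$, $\Yt$, $\sigma$ and $L$ are multiplied
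by a common positive number, so we may assume $(K\sigma)\vee L=1/4$. Set
$\alpha=m/(\mu nq)\le1$ and
\[
F(\A)=\frac{\alpha}{4}\norm{\A-\A^*}_F^2+\ell(\A^*)-\ell(\A).
\]

\step{An exponential moment}
We claim that
\begin{equation}\label{eq:moment}
\EE e^{F(\A)}\le1\quad\text{for every fixed $\A$ with }
\norm{\A-\A^*}_{\max}\le1 .
\end{equation}
With $\bDelta=\A-\A^*$, we have
$\ell(\A^*)-\ell(\A)=\sum_{(i,j)\in\M}(2e_{ij}\Delta_{ij}-\Delta_{ij}^2)$.
Condition \ref{c:noise} and the inequality $e^{-7x/8}\le1-x/2$ on $[0,1]$ give
\begin{equation}\label{eq:cond}
\EE\big[e^{\ell(\A^*)-\ell(\A)}\mid\M\big]
\le\prod_{(i,j)\in\M}e^{-7\Delta_{ij}^2/8}
\le\prod_{(i,j)\in\M}\big(1-\Delta_{ij}^2/2\big).
\end{equation}
By Condition \ref{c:sample}, every fixed set $S$ of positions satisfies
\begin{equation}\label{eq:miss}
P(\M\cap S=\emptyset)\le\Big(1-\frac{|S|}{\mu nq}\Big)^m
\le e^{-\alpha|S|}\le(1-\alpha/2)^{|S|}.
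\end{equation}
Now let $S$ be random and independent of $\M$, containing each $(i,j)$
independently with probability $\Delta_{ij}^2/2$. (\citet{impagliazzo2010} use
a random subset in a similar way.) The last product in \eqref{eq:cond} equals
$P(\M\cap S=\emptyset\mid\M)$. Taking expectations and applying
\eqref{eq:miss} conditionally on $S$, we get
\[
\EE e^{\ell(\A^*)-\ell(\A)}\le\EE(1-\alpha/2)^{|S|}
=\prod_{i,j}\big(1-\alpha\Delta_{ij}^2/4\big)
\le e^{-\alpha\norm{\bDelta}_F^2/4},
\]
which is \eqref{eq:moment}.

\step{Markov's inequality}
Regard a pair $(\G,\bH)\in\R^{n\times r}\times\R^{q\times r}$ as a point of
$\R^{rN}$, and consider the nonrandom set
\[
\Theta=\big\{(\G,\bH)\in[-N,N]^{rN}:\
\norm{\G\bH\trans-\A^*}_{\max}\le1\big\}.
\]
Integrating \eqref{eq:moment} over $\Theta$ and applying Markov's inequality
shows that, with probability at least $1-1/N$,
\begin{equation}\label{eq:event}
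\int_\Theta e^{F(\G\bH\trans)}\,d\G\,d\bH\le N(2N)^{rN}.
\end{equation}
From here on we fix data for which \eqref{eq:event} holds, together with any
$\Yt$ satisfying \eqref{eq:fit}.

\step{Jensen's inequality}
Write $\Yt=\G_0\bH_0\trans$ with $\G_0=\widetilde\Z$ and
$\bH_0=\Yt\trans\widetilde\Z$. The columns of $\widetilde\Z$ are unit vectors,
so $\norm{\G_0}_{\max}\le1$ and $\norm{\bH_0}_{\max}\le\sqrt n/4$. Let $Q$ be
the cube of side $2N^{-3}$ centered at $(\G_0,\bH_0)$. It lies in
$[-N,N]^{rN}$. For $(\G,\bH)\in Q$, the matrix
\[
\bR=\G\bH\trans-\Yt=(\G-\G_0)\bH\trans+\G_0(\bH-\bH_0)\trans
\]
satisfies $\norm{\bR}_{\max}\le2rN\cdot N^{-3}\le1/N$, because $2r\le N$. As
$\norm{\Yt-\A^*}_{\max}\le1/2$, it follows that $Q\subset\Theta$. It also
follows that $\norm{\bR}_F^2\le nq/N^2\le1/4$.

Let $\avg$ denote the uniform average over $Q$. Under it, $\G$ and $\bH$ are
independent with means $\G_0$ and $\bH_0$, so $\avg\bR=\mathbf0$. When we expand
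the quadratic function $F$ about $\Yt$, the linear term therefore drops out:
\begin{equation}\label{eq:avg}
\avg F(\G\bH\trans)
=F(\Yt)+\avg\Big(\frac\alpha4\norm{\bR}_F^2-\sum_{(i,j)\in\M}R_{ij}^2\Big)
\ge F(\Yt)-\frac14 .
\end{equation}
On the other hand, Jensen's inequality and \eqref{eq:event} give
\[
\avg F(\G\bH\trans)\le\log\avg e^{F(\G\bH\trans)}
\le\log\frac{N(2N)^{rN}}{(2N^{-3})^{rN}}=(4rN+1)\log N .
\]
Since $\ell(\Yt)\le\ell(\A^*)$, we conclude that
\[
\frac\alpha4\norm{\Yt-\A^*}_F^2\le F(\Yt)\le(4rN+1)\log N+\frac14\le5rN\log N .
\]
Finally, $N\le2(n\vee q)$ and $1\le16K^2(\sigma\vee L)^2$, so
\[
\frac{\norm{\Yt-\A^*}_F^2}{nq}\le\frac{20\mu rN\log N}{m}
\le640K^2\beta_n^2\le(26K\beta_n)^2 .
\]
This proves the lemma. \qed

\begin{remark}\label{rem:repeat}
Suppose instead that each draw $\omega_t$ carries its own independent error and
that $\ell$ sums over all $m$ draws, as in \citet{klopp2014}. The last product
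in \eqref{eq:cond} becomes $\prod_{t=1}^m(1-\Delta_{\omega_t}^2/2)$. By
independence, its mean is at most
$\{1-\norm{\bDelta}_F^2/(2\mu nq)\}^m\le e^{-\alpha\norm{\bDelta}_F^2/2}$, which
gives \eqref{eq:moment} directly. The sum in \eqref{eq:avg} becomes
$\sum_tR_{\omega_t}^2\le m/N^2\le1/4$. Nothing else changes.
\end{remark}

\subsection{Proof of Lemma \ref{lem:svd}}

Put $\theta_j=d_j^*/\sqrt q$ and $\widetilde\theta_k=\widehat d_k/\sqrt q$.
Weyl's inequality states that the $k$th largest singular values of two matrices
differ by at most the operator norm of their difference. It gives
$|\widetilde\theta_k-\theta_k|\le\eta$, the first claim. Next, let
\[
\bS=\frac1{\sqrt{nq}}
\begin{pmatrix}\mathbf0&\A^*\\ \A\strans&\mathbf0\end{pmatrix},
\qquad
\w=\frac1{\sqrt2}\begin{pmatrix}\z_k^*\\ \bv_k^*\end{pmatrix},
\]
and define $\widetilde\bS$ and $\widetilde\w$ in the same way from $\Yt$,
$\widetilde\z_k$ and $\widetilde\bv_k$. Then $\bS\w=\theta_k\w$,
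$\widetilde\bS\widetilde\w=\widetilde\theta_k\widetilde\w$ and
$\norm{\widetilde\bS-\bS}_{op}\le\eta$. The nonzero eigenvalues of the
symmetric matrix $\bS$ are $\pm\theta_1,\dots,\pm\theta_{r^*}$. By Condition
\ref{c:gap}, all its eigenvalues on $\w^\perp$ are therefore at distance at
least $\gamma_d$ from $\theta_k$. If $\phi$ is the angle between the unit
vectors $\w$ and $\widetilde\w$, then
\[
\gamma_d\sin\phi\le\norm{(\bS-\theta_k\I)\widetilde\w}_2
=\norm{(\bS-\widetilde\bS)\widetilde\w
+(\widetilde\theta_k-\theta_k)\widetilde\w}_2\le2\eta .
\]
By \eqref{eq:sign} we have $\cos\phi\ge0$, and hence
\[
\norm{\widetilde\z_k-\z_k^*}_2^2+\norm{\widetilde\bv_k-\bv_k^*}_2^2
=4(1-\cos\phi)\le4\sin^2\phi\le(4\eta/\gamma_d)^2 .
\]
This is the second claim. \qed

\subsection{Proof of Lemma \ref{lem:lasso}}

Let $J$ be the support of $\bu_k^*$ and put $t=\norm{\Xb\bdelta}_2$. Compare
the objective in \eqref{eq:lasso} at $\widehat\bu_k$ and at $\bu_k^*$. The
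Cauchy--Schwarz and triangle inequalities give
\begin{equation}\label{eq:basic}
t^2+\lambda_k\big(\norm{\bdelta_{J^c}}_1-\norm{\bdelta_J}_1\big)
\le2\varepsilon t .
\end{equation}

Case 1: $\norm{\bdelta_{J^c}}_1>3\norm{\bdelta_J}_1$. The term in parentheses
is then at least $\norm{\bdelta}_1/2$. Thus $t\le2\varepsilon$ and
$\lambda_k\norm{\bdelta}_2/2\le2\varepsilon t-t^2\le\varepsilon^2$.

Case 2: $\norm{\bdelta_{J^c}}_1\le3\norm{\bdelta_J}_1$. Condition \ref{c:re}
bounds both $\norm{\bdelta_J}_2^2$ and $\norm{\bdelta^{(1)}_{J^c}}_2^2$ by
$t^2/\rho_l$. In particular $\norm{\bdelta_J}_1\le t\sqrt{s_k/\rho_l}$, so
\eqref{eq:basic} yields $t\le2\varepsilon+\lambda_k\sqrt{s_k/\rho_l}$. Each
entry of $\bdelta_{J^c}$ outside $\bdelta^{(1)}_{J^c}$ is at most
$\norm{\bdelta_{J^c}}_1/s$ in absolute value. The squares of these entries thus
sum to at most $\norm{\bdelta_{J^c}}_1^2/s\le9\norm{\bdelta_J}_2^2$. Adding the
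three parts gives $\norm{\bdelta}_2^2\le11t^2/\rho_l$.

In either case both bounds of the lemma hold. \qed

\begin{thebibliography}{99}

\bibitem[Audibert and Catoni(2011)]{audibert2011}
J.-Y. Audibert and O. Catoni. Robust linear least squares regression.
\emph{Annals of Statistics}, 39:2766--2794, 2011.

\bibitem[Bickel et al.(2009)]{bickel2009}
P. J. Bickel, Y. Ritov, and A. B. Tsybakov. Simultaneous analysis of Lasso and
Dantzig selector. \emph{Annals of Statistics}, 37:1705--1732, 2009.

\bibitem[Davis and Kahan(1970)]{davis1970}
C. Davis and W. M. Kahan. The rotation of eigenvectors by a perturbation. III.
\emph{SIAM Journal on Numerical Analysis}, 7:1--46, 1970.

\bibitem[Dong et al.(2021)]{dong2021}
R. Dong, D. Li, and Z. Zheng. Parallel integrative learning for large-scale
multi-response regression with incomplete outcomes. arXiv:2104.05076, 2021.

\bibitem[Impagliazzo and Kabanets(2010)]{impagliazzo2010}
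R. Impagliazzo and V. Kabanets. Constructive proofs of concentration bounds.
In \emph{Proceedings of APPROX/RANDOM}, pages 617--631, 2010.

\bibitem[Klopp(2014)]{klopp2014}
O. Klopp. Noisy low-rank matrix completion with general sampling distribution.
\emph{Bernoulli}, 20:282--303, 2014.

\bibitem[Klopp et al.(2017)]{klopp2017}
O. Klopp, Y. Lu, A. B. Tsybakov, and H. H. Zhou. Structured matrix estimation
and completion. arXiv:1707.02090, 2017.

\bibitem[Liu and Weng(2024)]{liu2024}
D. Liu and H. Weng. Sharp bounds for multiple models in matrix completion.
arXiv:2411.13199, 2024.

\bibitem[Mai and Alquier(2015)]{mai2015}
T. T. Mai and P. Alquier. A Bayesian approach for noisy matrix completion:
Optimal rate under general sampling distribution.
\emph{Electronic Journal of Statistics}, 9:823--841, 2015.

\bibitem[Mai and Alquier(2022)]{mai2022}
T. T. Mai and P. Alquier. Optimal quasi-Bayesian reduced rank regression with
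incomplete response. arXiv:2206.08619, 2022.

\bibitem[Oliveira(2016)]{oliveira2016}
R. I. Oliveira. The lower tail of random quadratic forms with applications to
ordinary least squares. \emph{Probability Theory and Related Fields},
166:1175--1194, 2016.

\bibitem[Wedin(1972)]{wedin1972}
P.-\AA. Wedin. Perturbation bounds in connection with singular value
decomposition. \emph{BIT}, 12:99--111, 1972.

\end{thebibliography}

\end{document}
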